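# The order of the worst-case approximation error for average payoff continuous-time Markov games under drift conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite approximations of a two-person zero-sum continuous-time Markov game with denumerable state space, compact action sets and continuous, possibly unbounded rates, under the average payoff criterion. Two drift inequalities are assumed, but no irreducibility. We determine, up to explicit constant factors, the largest error of a finite model of accuracy $\varepsilon$, where accuracy accounts for truncation, discretization of the actions, and errors in the data. This error tends to zero if and only if the game has a value independent of the initial state. It is $O(\varepsilon)$ if and only if the optimality equation is solvable in the weighted space given by the drift. Finite models also yield stationary strategies whose error is at most of the same order. An application to a population system shows that the resulting truncation exponent is best possible.

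*Keywords:* Continuous-time zero-sum Markov games; Average payoff; Finite approximations; Convergence rates

## 1. Introduction

We deal with a two-person zero-sum continuous-time Markov game $\mathcal G$ on a denumerable state space, played for the long-run expected average payoff. Under drift, compactness and irreducibility hypotheses, such a game has a constant value $g^*$, characterized by an average optimality equation [6]. This equation can rarely be solved, so one replaces $\mathcal G$ by games $\mathcal G_n$ with states $0,\dots,n$ and finitely many actions.

Lorenzo, Hernández-Noriega and Prieto-Rumeau [11] proved that the values of $\mathcal G_n$ converge to $g^*$. They assume irreducibility, a geometric drift inequality for a Lyapunov function $w$ that dominates the payoff and jump rates, and a drift inequality for $w^2$. With Lipschitz data and a geometric drift for $w^\delta$, $\delta>2$, their rate is $w(n+1)^{2-\delta}$. (The hypothesis on $w^2$ and this rate statement are quoted from memory. No proof below depends on the quotation.) Related results for control models and discounted games appear in [12,13].

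We improve this theorem in three ways. Besides compactness and continuity, we assume only two drift inequalities, which need not be geometric and impose no growth bound on the jump rates.

- Theorem 3.4 gives, for each game, upper and lower bounds of the same order for the worst-case error of its finite models. It follows that a constant value is necessary and sufficient for convergence, and that solvability of the optimality equation is necessary and sufficient for a linear rate. The lower bound and the necessity statements allow small errors in the data of the finite model. A particular exact truncation may do better.
- The finite models provide strategies for $\mathcal G$, together with an error bound that involves no ergodicity constant.
- Suppose that the players have no disjoint dominions, which is weaker than irreducibility, and that $w$ and $w^\delta$ have geometric drift for some $\delta>1$. With fine enough action sets, Corollary 3.7 gives the rate $w(n+1)^{1-\delta}$. This exponent cannot be improved.

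For uncontrolled chains, Lyapunov bounds on the truncation error are well developed; see [9,10]. Our extremal perturbations redirect the process to a single state, an idea used for finite chains by Courtois and Semal [2]. For finite games, Solan [14] studied continuity of the value under perturbations that preserve the supports of the transitions. The dominion condition comes from the finite state theory of Akian, Gaubert and Hochart [1,8]. Proposition 2.6 is a denumerable counterpart of results on easy initial states [15] and Collatz–Wielandt numbers [4], and the rescaling in Theorem 3.6 follows the recession function argument of [4]. Our main tool, Lemma 3.3, transfers optimality inequalities between $\mathcal G$ and $\mathcal G_n$. It combines penalization with the maximum of two subsolutions, two devices familiar from viscosity solutions [3].

As for notation, $\mathbf I_D$ is the indicator of $D$, and $\vee$, $\wedge$ denote maximum and minimum. For a compact metric space $X$, we write $\overline X$ for its set of probability measures, which is weakly compact. Functions of actions are extended to mixed actions by integration. Given $v\ge1$, we put $\|u\|_v=\sup_i|u(i)|/v(i)$, the supremum being over the domain of $u$.

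Section 2 contains the assumptions and some auxiliary results. The approximation theorems are proved in Section 3, and Section 4 treats a population system.

## 2. Definitions, assumptions, and preliminaries

The game model $\mathcal G$ consists of the following.

- The state space $S=\{0,1,2,\dots\}$.
- Nonempty action sets $A(i)$ for player 1 and $B(i)$ for player 2. We put $\mathbb K=\{(i,a,b):a\in A(i),\,b\in B(i)\}$.
- Transition rates $q_{ij}(a,b)$, nonnegative for $j\ne i$, with $\sum_jq_{ij}(a,b)=0$ and $q(i):=\sup_{a,b}|q_{ii}(a,b)|<\infty$. We write $Qu(i,a,b)=\sum_jq_{ij}(a,b)u(j)$.
- A payoff rate $r:\mathbb K\to\mathbb R$, paid by player 2 to player 1.

The next assumption is in force throughout the paper.

**Assumption 2.1.**

(i) The sets $A(i)$ and $B(i)$ are compact metric spaces. The functions $r(i,\cdot,\cdot)$ and $q_{ij}(\cdot,\cdot)$ are continuous.

(ii) There are a nondecreasing $v:S\to[1,\infty)$, a nonempty finite set $D\subset S$ and a constant $d\ge1$ such that $Qv\le-1-|r|+d\,\mathbf I_D$ on $\mathbb K$.

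(iii) There are $W,F:S\to[1,\infty)$ such that $v(i)/W(i)\to0$ and $QW\le d-F$ on $\mathbb K$.

One may always take $F=1$, but a larger $F$ will permit coarser action sets. Let $\mathcal B_v$ be the space of functions on $S$ with finite $v$-norm, and put
$$\bar v=\max_Dv,\qquad \tau_n=\sup_{k>n}\frac{v(k)}{W(k)}.$$

**Remark 2.2.** As in [11], let $w\ge1$ be nondecreasing and unbounded, with
$$Qw\le-c_1w+d_1\mathbf I_D,\qquad |r|\le Mw,\qquad c_1>0.\tag{2.1}$$
Then (ii) holds with $v$ a multiple of $w$. Suppose also that
$$Qw^\delta\le-c_\delta w^\delta+d_\delta\quad\text{for some }\delta>1,\ c_\delta>0.\tag{2.2}$$
Then (iii) holds with $F=w^\delta$ and $W$ a multiple of $w^\delta$.

The usual condition $Qw^2\le c_2w^2+d_2$, together with (2.1), already implies (2.2) for some $\delta>1$. Indeed,
$$\Lambda(\delta)=\frac{Qw^\delta(i,a,b)}{w^\delta(i)}=\sum_{j\ne i}q_{ij}(a,b)\Big[\Big(\frac{w(j)}{w(i)}\Big)^\delta-1\Big]$$
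is convex in $\delta$. Hence $\Lambda(1+s)\le-(1-s)c_1+s(|c_2|+|d_2|)+d_1\mathbf I_D(i)$ for $0<s<1$, and it suffices to take $s$ small.

Two elementary facts will be used repeatedly. The first is the *contact property*: if $u\ge u'$ and $u(i)=u'(i)$, then $Qu(i,\cdot,\cdot)\ge Qu'(i,\cdot,\cdot)$. In particular, for $M\ge1$,
$$i\notin D,\quad u\ge-Mv,\quad u(i)=-Mv(i)\quad\Longrightarrow\quad(r+Qu)(i,\cdot,\cdot)\ge M.\tag{2.3}$$
The second is the tail bound
$$\sum_{k>n}q_{ik}(a,b)v(k)\le\tau_n\big(d+q(i)W(i)\big)\qquad(n\ge i),\tag{2.4}$$
which follows from (iii). It shows that $Qu(i,\cdot,\cdot)$ is continuous for $u\in\mathcal B_v$. By the minimax theorem for continuous games on compact sets [5], we may define
$$Hu(i)=\max_{\phi\in\overline A(i)}\min_{\psi\in\overline B(i)}(r+Qu)(i,\phi,\psi)=\min_{\psi\in\overline B(i)}\max_{\phi\in\overline A(i)}(r+Qu)(i,\phi,\psi).$$
If $u_m\to u$ pointwise and $\sup_m\|u_m\|_v<\infty$, then (2.4) gives $Qu_m(i,\cdot,\cdot)\to Qu(i,\cdot,\cdot)$ uniformly, and so $Hu_m(i)\to Hu(i)$. The *average optimality equation* (AOE) is
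$$Hh=g\ \text{ on }S,\qquad(g,h)\in\mathbb R\times\mathcal B_v.$$

A strategy of player 1 is a family $\pi^1_s(\cdot|i)\in\overline A(i)$, measurable in the time $s\ge0$. It is stationary if it does not depend on $s$. Strategies of player 2 are defined likewise. An initial state and a pair of strategies determine a minimal jump process $x(\cdot)$; see [7, Appendix C].

Let $\zeta_m$ be the exit time from $\{0,\dots,m\}$. Dynkin's formula, stopped at $\zeta_m$, gives
$$E\,W(x(T\wedge\zeta_m))\le W(i)+dT.\tag{2.5}$$
Since $W\to\infty$, the process does not explode. Applied to $v$, the same formula gives $E\int_0^T|r|\,ds\le v(i)+dT$. We define
$$J_T(i,\pi^1,\pi^2)=\frac1TE\int_0^Tr(x(s),\pi^1_s,\pi^2_s)\,ds,\qquad J=\limsup_{T\to\infty}J_T.$$
The lower and upper values are $L(i)=\sup_{\pi^1}\inf_{\pi^2}J$ and $U(i)=\inf_{\pi^2}\sup_{\pi^1}J$. They satisfy $-d\le L\le U\le d$. Put
$$\underline g=\inf_iL(i),\qquad\overline g=\sup_iU(i).$$
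The game has a *constant value* $g^*$ when $\underline g=\overline g=g^*$.

Each statement about player 1 below has a mirror image for player 2, obtained by exchanging the players and changing signs. We use both versions.

**Lemma 2.3.** *Let $u\in\mathcal B_v$ and $Z\subseteq S$, and let $\phi$ be a stationary strategy of player 1. Suppose that for all $i\in Z$, $b\in B(i)$ and $j\notin Z$,*
$$(r+Qu)(i,\phi(i),b)\ge\gamma,\qquad q_{ij}(\phi(i),b)=0.$$
*Then $\liminf_TJ_T(i,\phi,\pi^2)\ge\gamma$ for all $i\in Z$ and all $\pi^2$. In particular, $Hu\ge\gamma$ implies $L\ge\gamma$, and $Hu\le\gamma$ implies $U\le\gamma$.*

**Proof.** The process stays in $Z$. For each $\lambda>0$ there is a constant $C_\lambda$ with $u\le\lambda W+C_\lambda$. By Dynkin's formula and (2.5),
$$E\int_0^{T\wedge\zeta_m}r\,ds\ge\gamma E[T\wedge\zeta_m]+u(i)-\lambda(W(i)+dT)-C_\lambda.$$
Let $m\to\infty$, using dominated convergence. Then divide by $T$, let $T\to\infty$, and let $\lambda\to0$. ∎

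**Lemma 2.4.** (i) *If $z\in\mathcal B_v$ and $\max_{a,b}Qz(i,a,b)\ge0$ for all $i\notin D$, then $z\le\max_Dz$.*

(ii) *If $u\in\mathcal B_v$ and $Hu=\gamma$ outside $D$, then*
$$\min_Du-(1+|\gamma|)v\le u\le\max_Du+(1+|\gamma|)v.$$

**Proof.** (i) The function $\Psi=W+dv$ satisfies $Q\Psi\le-1$ outside $D$. For $\lambda>0$, the function $z-\lambda\Psi$ tends to $-\infty$, so it has a maximum point $i$. At this point $Qz\le\lambda Q\Psi$ for all actions, which forces $i\in D$. Thus $z-\lambda\Psi\le\max_Dz$. Let $\lambda\to0$.

(ii) For $i\notin D$, some pair $(a,b)$ satisfies $r+Qu\ge\gamma$. At this pair, $z=u-(1+|\gamma|)v$ satisfies $Qz\ge\gamma-r+(1+|\gamma|)(1+|r|)\ge0$. Part (i) gives the upper bound, and the lower bound is symmetric. ∎

For $\alpha>0$ and $k\in D$, the *restarted game* $\mathcal G^{\alpha,k}$ has an additional jump to $k$, at rate $\alpha$, from every other state of $D$. Its generator is $Qu+\alpha\mathbf I_D\,(u(k)-u)$. It satisfies Assumption 2.1 with a larger $d$.

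**Lemma 2.5.** *Let $0<\alpha\le1/\bar v$. For each $k\in D$, the AOE of $\mathcal G^{\alpha,k}$ has a unique solution $(g_{\alpha,k},h_{\alpha,k})$ with $h_{\alpha,k}(k)=0$. Thus*
$$Hh_{\alpha,k}=g_{\alpha,k}+\alpha\mathbf I_Dh_{\alpha,k}.\tag{2.6}$$
*Put $\overline g_\alpha=\max_{k\in D}g_{\alpha,k}$, $\underline g_\alpha=\min_{k\in D}g_{\alpha,k}$ and $\sigma_\alpha=\overline g_\alpha-\underline g_\alpha$. Then $|g_{\alpha,k}|\le d$ and*
$$\alpha\max_D|h_{\alpha,k}|\le(d+1)\sigma_\alpha,\qquad\|h_{\alpha,k}\|_v\le(d+1)(1+\sigma_\alpha/\alpha).\tag{2.7}$$
*If $g_{\alpha,k}=\overline g_\alpha$, then $h_{\alpha,k}\le0$ on $D$, and hence $Hh_{\alpha,k}\le\overline g_\alpha$ on $S$.*

**Proof.** Write $Ru=Hu-\alpha\mathbf I_Du$. We first check that, in $\mathcal B_v$,
$$Ru\ge Ru'\quad\Longrightarrow\quad u\le u'.\tag{2.8}$$
The difference $z=u-u'$ satisfies $\max_{a,b}Qz\ge Hu-Hu'\ge\alpha\mathbf I_Dz$. By Lemma 2.4(i), it has a global maximum at some $i\in D$. There $Qz\le0$, so $z(i)\le0$. This proves (2.8).

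The function $\Phi=v+d/\alpha$ satisfies $Q\Phi-\alpha\mathbf I_D\Phi\le-1-|r|$. Given $\gamma\in\mathbb R$ and $c=1+|\gamma|$, we therefore have $R(c\Phi)\le\gamma\le R(-c\Phi)$. Since $\alpha\le1$, the map
$$u\mapsto u+\frac{Ru-\gamma}{q(\cdot)+1}$$
is order preserving. It sends the complete lattice $\{u:|u|\le c\Phi\}$ into itself. By Tarski's fixed point theorem, there is $u_\gamma\in\mathcal B_v$ with $Ru_\gamma=\gamma$.

For $s\ge0$ we have $R(u+s\Phi)\le Ru-s$. Hence (2.8) gives
$$0\le u_\gamma-u_{\gamma'}\le(\gamma'-\gamma)\Phi\qquad(\gamma\le\gamma').\tag{2.9}$$
Also $R(v-\bar v)\le d-1+\alpha\bar v\le d$, so $u_d\le v-\bar v\le0$ on $D$. Symmetrically, $u_{-d}\ge0$ on $D$. By continuity, some $\gamma=g_{\alpha,k}\in[-d,d]$ satisfies $u_\gamma(k)=0$, and we take $h_{\alpha,k}=u_\gamma$. The constant is unique by Lemma 2.3 applied to $\mathcal G^{\alpha,k}$, and the function is then unique by (2.8).

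For $l\in D$ we have $h_{\alpha,k}(l)=h_{\alpha,k}(l)-h_{\alpha,l}(l)$ and $\alpha\Phi(l)\le d+1$. So (2.9) gives both the first bound in (2.7) and the last assertion. The second bound follows from Lemma 2.4(ii). ∎

**Proposition 2.6.** *We have $\underline g_\alpha\le\underline g\le\overline g\le\overline g_\alpha$. Moreover, $\overline g_\alpha\to\overline g$ and $\underline g_\alpha\to\underline g$ as $\alpha\to0$.*

**Proof.** The inequalities follow from Lemmas 2.3 and 2.5. Let $\gamma=\limsup_{\alpha\to0}\overline g_\alpha$. By symmetry, it is enough to find a state $k$ with $L(k)\ge\gamma$.

Choose $\alpha_m\to0$ and $k\in D$ with $g_{\alpha_m,k}=\overline g_{\alpha_m}\to\gamma$. Let $h_m=h_{\alpha_m,k}$, and let $\phi_m(i)$ attain the maximum in $Hh_m(i)$. Lemmas 2.4 and 2.5 give $h_m\le(1+d)v$. Passing to a subsequence, we may assume that $h_m(i)\to h(i)\in[-\infty,\infty)$ and $\phi_m(i)\to\phi(i)$ weakly, for every $i$. The set $Z=\{h>-\infty\}$ contains $k$.

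For $M\ge1+d$, put $u^M=h\vee(-Mv)\in\mathcal B_v$. Suppose that $h(i)>-Mv(i)$. For large $m$, the contact property and (2.6) give
$$\big(r+Q[h_m\vee(-Mv)]\big)(i,\phi_m(i),b)\ge\overline g_{\alpha_m}+\alpha_m\mathbf I_D(i)h_m(i).$$
In the limit,
$$(r+Qu^M)(i,\phi(i),b)\ge\gamma\quad\text{for all }b\in B(i).\tag{2.10}$$
For $i\in Z$, this holds for all large $M$. It follows that $q_{ij}(\phi(i),b)=0$ for $j\notin Z$, since otherwise the left side would tend to $-\infty$ as $M\to\infty$.

Now fix $M\ge1+d$ so that $h>-Mv$ on the finite set $Z\cap D$. A state $i\in Z$ with $h(i)\le-Mv(i)$ lies outside $D$, so it satisfies (2.10) by (2.3). Thus (2.10) holds on all of $Z$, and Lemma 2.3 gives $L(k)\ge\gamma$. ∎

## 3. Approximation results

### 3.1. The finite models

**Definition 3.1.** A *finite model* $\mathcal G_n$ of $\mathcal G$ is built in three steps.

- *Truncation.* The state space is $S_n=\{0,\dots,n\}$. For $i,j\in S_n$, put $\tilde q_{ij}=q_{ij}+p_{ij}$. Here the $p_{ij}\ge0$ are any continuous functions on $A(i)\times B(i)$ with $\sum_{j\le n}p_{ij}=\sum_{k>n}q_{ik}$. For instance, all jumps beyond $n$ may be redirected to $n$.
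- *Discretization.* Choose nonempty finite sets $A_n(i)\subseteq A(i)$ and $B_n(i)\subseteq B(i)$. The *action error at $i$ is at most $\eta$* if, for each $\phi\in\overline A(i)$, some $\phi'\in\overline A_n(i)$ satisfies
$$|r(i,\phi,b)-r(i,\phi',b)|+\sum_{j\le n}|\tilde q_{ij}(\phi,b)-\tilde q_{ij}(\phi',b)|v(j)\le\eta\quad\text{for all }b\in B(i),\tag{3.1}$$
and the same holds with the players exchanged.
- *Data.* Choose a payoff rate $r_n$ and conservative transition rates $q^n_{ij}$ on $S_n$. The *data error* is the maximum of $|r_n-r|+\sum_{j\le n}|q^n_{ij}-\tilde q_{ij}|v(j)$ over the states and actions of $\mathcal G_n$. The model is *exact* if this error is zero.

Let $S(\varepsilon)=\{i:v(i)>\varepsilon W(i)\}$, a finite set. The model is *$\varepsilon$-accurate* if:

(a) $\tau_n\le\varepsilon$, that is, $S(\varepsilon)\subseteq S_n$;

(b) the action error at each $i\in S(\varepsilon)$ is at most $\varepsilon F(i)$;

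(c) the data error is at most $\varepsilon$.

**Remark 3.2.** Suppose that the data errors tend to zero, and that $A_n(i)\to A(i)$ and $B_n(i)\to B(i)$ in the Hausdorff metric for each $i$. Then, for every $\varepsilon>0$, the model $\mathcal G_n$ is $\varepsilon$-accurate for large $n$. To see this, let $\phi'$ be the image of $\phi$ under a nearest point map. Then use uniform continuity, (2.4), and $\sum_{j\le n}p_{ij}v(j)\le\sum_{k>n}q_{ik}v(k)$.

If $(r,\tilde q_{i\cdot})$ is $\ell$-Lipschitz in each action, for the norm in (3.1), then a Hausdorff distance $\rho$ gives an action error of at most $\ell\rho$.

Smooth data give a second order bound. Let the action sets be convex polytopes, and let $A_n(i)$, $B_n(i)$ be the vertex sets of triangulations of mesh $\rho$. Suppose that the derivative of $(r,\tilde q_{i\cdot})$ in each action is $\ell$-Lipschitz. Replace each action by the mixture of vertices given by its barycentric coordinates. The first order Taylor terms cancel, so the action error is at most $\ell\rho^2/2$.

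From now on,
$$0<\varepsilon\le\varepsilon_0:=\tfrac13\big(1\wedge\min_D(v/W)\big),$$
so that $D\subseteq S(\varepsilon)$. We write $\tilde Q$ for the truncated generator, and $Q^n,H_n,L_n,U_n$ for the objects attached to an $\varepsilon$-accurate model.

Since $v$ is nondecreasing, $\tilde Qv\le Qv$. Therefore
$$Q^n(2v)+|r_n|\le2Qv+|r|+2\varepsilon\le-1+2d\,\mathbf I_D.$$
So Lemmas 2.3–2.5 apply to $\mathcal G_n$, with $(2v,2d)$ in place of $(v,d)$. On a finite state space their proofs work with $W=F=1$.

Adding the three errors and using (2.4), we also obtain, for $u\in\mathcal B_v$ and $i\in S(\varepsilon)$,
$$|H_nu(i)-Hu(i)|\le\big(1+F(i)+2d+2q(i)W(i)\big)(1\vee\|u\|_v)\,\varepsilon.\tag{3.2}$$
This bound is not uniform in $i$. The next lemma achieves uniformity by modifying the test function.

**Lemma 3.3.** *Let $\mathcal G_n$ be $\varepsilon$-accurate. For a function $h$ on $S$ or on $S_n$, put $\beta(h)=(3d+2)(d\vee\|h\|_v)\,\varepsilon$.*

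(i) *If $h\in\mathcal B_v$ and $Hh\ge\gamma$ on $S$, then $L_n\ge\gamma-\beta(h)$ on $S_n$.*

(ii) *Suppose that $H_nh\ge\gamma$ on $S_n$. Let $\phi$ be a stationary strategy in $\mathcal G$ such that, for $i\le n$, $\phi(i)\in\overline A_n(i)$ attains the maximum in $H_nh(i)$. Then $J(i,\phi,\pi^2)\ge\gamma-\beta(h)$ for all $i\in S$ and all $\pi^2$.*

**Proof.** Let $N=d\vee\|h\|_v$. In case (ii), extend $h$ by $h(k)=Nv(k)$ for $k>n$. In both cases $|h|\le Nv$ on $S$. Define
$$u=(h-3N\varepsilon W)\vee(-2Nv).$$
Then $\|u\|_v\le2N$. Outside $S(\varepsilon)$ we have $u=-2Nv$. On $D$ we have $u=h-3N\varepsilon W$, because $3\varepsilon W\le v$ there. So every state is of at least one of the following types.

*Type I:* $i\in S(\varepsilon)$ and $u(i)=h(i)-3N\varepsilon W(i)$. By the contact property and Assumption 2.1(iii), for all actions,
$$Qu\ge Qh-3Nd\varepsilon+3N\varepsilon F(i).\tag{3.3}$$

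*Type II:* $i\notin D$ and $u(i)=-2Nv(i)$. By (2.3), $r+Qu\ge2N$ for all actions.

(i) Lemma 2.3 gives $\gamma\le d\le N$. For $j\le n<k$ we have $u(j)\ge-2Nv(j)\ge-2Nv(k)=u(k)$. Hence $\tilde Qu\ge Qu$ on $S_n$.

At a state of type II in $S_n$, it follows that $r_n+Q^nu\ge2N-2N\varepsilon\ge\gamma$. At a state of type I, let $\phi$ attain the maximum in $Hh(i)$, and choose $\phi'$ as in (3.1). By (3.3), for $b\in B_n(i)$,
$$(r_n+Q^nu)(i,\phi',b)\ge\gamma-3Nd\varepsilon+3N\varepsilon F(i)-2N\varepsilon F(i)-2N\varepsilon\ge\gamma-\beta(h).$$
Thus $H_nu\ge\gamma-\beta(h)$, and Lemma 2.3 applies to $\mathcal G_n$.

(ii) Now $\gamma\le2d\le2N$, so $r+Qu\ge\gamma$ at states of type II. For $j\le n<k$ we have $h(k)\ge h(j)$. Hence $Qh\ge\tilde Qh$ on $S_n$.

Let $i$ be of type I and $b\in B(i)$. Approximating $b$ by an element of $\overline B_n(i)$, we get
$$(r+Qh)(i,\phi(i),b)\ge(r+\tilde Qh)(i,\phi(i),b)\ge\gamma-N\varepsilon-N\varepsilon F(i).$$
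By (3.3), $(r+Qu)(i,\phi(i),b)\ge\gamma-\beta(h)$. Lemma 2.3 with $Z=S$ completes the proof. ∎

For a pair of stationary strategies in $\mathcal G$, define
$$\operatorname{gap}(\phi,\psi)=\sup_i\Big[\sup_{\pi^1}J(i,\pi^1,\psi)-\inf_{\pi^2}J(i,\phi,\pi^2)\Big].$$
Let $(g_n,h_n)$ solve the AOE of an $\varepsilon$-accurate model $\mathcal G_n$. We say that $(\phi,\psi)$ is *induced* by $\mathcal G_n$ if $(\phi(i),\psi(i))$ is a saddle point in $H_nh_n(i)$ for every $i\le n$. The actions beyond $n$ are arbitrary. Lemma 3.3(ii) gives
$$g_n-\beta(h_n)\le L\le U\le g_n+\beta(h_n),\qquad\operatorname{gap}(\phi,\psi)\le2\beta(h_n).\tag{3.4}$$
This bound can be computed from $d$, $\varepsilon$ and the solution of the finite game.

### 3.2. The order of the error

The worst-case error at accuracy $\varepsilon$ is
$$\mathcal E(\varepsilon)=\sup_{\mathcal G_n}\ \max_{i\in S_n}\ \big(U_n(i)-L(i)\big)\vee\big(U(i)-L_n(i)\big),$$
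where the supremum runs over all $\varepsilon$-accurate models of all sizes. When both games have a value at $i$, the expression being maximized is the absolute difference of these values. We compare $\mathcal E$ with
$$\omega(\varepsilon)=\inf_{\gamma\in\mathbb R,\ u\in\mathcal B_v}\Big\{\sup_i|Hu(i)-\gamma|+\varepsilon(1+\|u\|_v)\Big\},$$
which involves no finite model. Note that $\omega(\varepsilon)\ge\varepsilon$ and $\omega(2\varepsilon)\le2\omega(\varepsilon)$.

**Theorem 3.4.** *Let Assumption 2.1 hold.*

(i) *For $0<\varepsilon\le\varepsilon_0$,*
$$\frac{\omega(\varepsilon)}{15\,d\,\bar v}\le\mathcal E(\varepsilon)\le5d^2\,\omega(\varepsilon).$$

(ii) *As $\varepsilon\to0$, $\mathcal E(\varepsilon)\to\overline g-\underline g$. In particular, $\mathcal E(\varepsilon)\to0$ if and only if $\mathcal G$ has a constant value.*

(iii) *If the AOE has a solution in $\mathbb R\times\mathcal B_v$, then $\mathcal E(\varepsilon)=O(\varepsilon)$. Otherwise $\mathcal E(\varepsilon)/\varepsilon\to\infty$.*

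(iv) *Let $\mathcal G_n$ be $\varepsilon$-accurate with $\varepsilon\le\varepsilon_0/2$. Let $\alpha=\varepsilon/(2\bar v)$ and $k\in D$. Then the AOE of the restarted finite game $\mathcal G_n^{\alpha,k}$ has a solution. Every pair induced by this game satisfies $\operatorname{gap}(\phi,\psi)\le C\omega(\varepsilon)$, where $C$ depends only on $d$ and $\bar v$.*

**Proof.** (i) Suppose that $|Hu-\gamma|\le e$ on $S$. By Lemma 2.3, $L$ and $U$ lie within $e$ of $\gamma$. By Lemma 3.3(i), $L_n$ and $U_n$ lie within $e+\beta(u)$ of $\gamma$. Therefore
$$\mathcal E(\varepsilon)\le2e+\beta(u)\le5d^2\big(e+\varepsilon(1+\|u\|_v)\big),$$
which proves the upper bound.

For the lower bound, take a sequence of exact models $\mathcal G_n$ as in Remark 3.2. For large $n$, adding $\varepsilon$ or $-\varepsilon$ to $r_n$ gives two $\varepsilon$-accurate models. Evaluating at any state, we find
$$2\mathcal E(\varepsilon)\ge(U_n+\varepsilon-L)+(U-L_n+\varepsilon)\ge2\varepsilon.\tag{3.5}$$

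Next, let $\alpha=\varepsilon/(2\bar v)$ and $k\in D$. As a finite model of $\mathcal G$, the game $\mathcal G_n^{\alpha,k}$ has data error at most $2\alpha\bar v=\varepsilon$. So it is $\varepsilon$-accurate for large $n$. It is also an exact finite model of $\mathcal G^{\alpha,k}$, and in that role its accuracy tends to zero. Lemma 3.3(i), applied to $\mathcal G^{\alpha,k}$ and $h_{\alpha,k}$, shows that its lower and upper values converge to $g_{\alpha,k}$. Since $L\le U$, we conclude that
$$\mathcal E(\varepsilon)\ge|g_{\alpha,k}-L(i)|\quad\text{for all }k\in D,\ i\in S.\tag{3.6}$$
In particular, $\sigma_\alpha\le2\mathcal E(\varepsilon)$.

Finally, insert $(g_{\alpha,k},h_{\alpha,k})$ in the definition of $\omega$. By (2.6), (2.7) and (3.5),
$$\omega(\varepsilon)\le(d+1)(1+2\bar v)\sigma_\alpha+(d+2)\varepsilon\le15\,d\,\bar v\,\mathcal E(\varepsilon).$$

(ii) By (3.6) and Proposition 2.6, $\mathcal E(\varepsilon)\ge\overline g-\underline g$. For the reverse bound, fix any $\alpha\in(0,1/\bar v]$. Lemma 2.5 and its mirror image provide $h^+,h^-\in\mathcal B_v$ with $Hh^+\le\overline g_\alpha$ and $Hh^-\ge\underline g_\alpha$. Lemmas 2.3 and 3.3(i) then give $\limsup_{\varepsilon\to0}\mathcal E(\varepsilon)\le\sigma_\alpha$. By Proposition 2.6, $\sigma_\alpha\to\overline g-\underline g$ as $\alpha\to0$.

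(iii) A solution $(g,h)$ gives $\omega(\varepsilon)\le\varepsilon(1+\|h\|_v)$. Conversely, suppose that $\mathcal E(\varepsilon_m)/\varepsilon_m$ is bounded along some sequence $\varepsilon_m\to0$. By (i), there are pairs $(\gamma_m,u_m)$ such that $\|u_m\|_v$ is bounded and $\sup_i|Hu_m(i)-\gamma_m|\to0$. Lemma 2.3 gives $|\gamma_m|\le d+o(1)$. A pointwise limit along a subsequence solves the AOE.

(iv) Apply Lemma 2.5 to $\mathcal G_n$. For each $l\in D$, the AOE of $\mathcal G_n^{\alpha,l}$ has a solution $(g_l,h_l)$, unique under the normalization $h_l(l)=0$. These games are $2\varepsilon$-accurate models of $\mathcal G$. So the numbers $g_l$ differ by at most $2\mathcal E(2\varepsilon)\le20d^2\omega(\varepsilon)$. By (2.7), with $(2v,2d)$ in place of $(v,d)$,
$$\varepsilon\|h_k\|_v\le2(2d+1)\big(\varepsilon+40d^2\bar v\,\omega(\varepsilon)\big).$$
Now use (3.4) at accuracy $2\varepsilon$, together with $\varepsilon\le\omega(\varepsilon)$. ∎

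**Example 3.5.** Every order $\varepsilon^{1/p}$ with $p>1$ occurs. Let state $0$ be absorbing, and let each $i\ge2$ jump to $0$ at rate $1$. The payoff is zero in these states. In state $1$, player 1 chooses $a\in[0,1]$, earns $a$, and the process jumps to $0$ at rate $a^p$. Assumption 2.1 holds with $D=\{0,1\}$, $v=2-\mathbf I_D$, $W(i)=i+1$, $F=1$ and $d=2$.

With $y=u(1)-u(0)$, we have $Hu(0)=0$ and $Hu(1)=\max_a(a-a^py)$. The latter is positive and nonincreasing in $y$. For $y\ge1$ it is a constant multiple of $y^{-1/(p-1)}$. The choice $u=y\mathbf I_{\{1\}}$ gives $Hu=0$ at all other states. Hence $\omega(\varepsilon)$ has the order of $\inf_{y\ge1}(y^{-1/(p-1)}+\varepsilon y)$, which is $\varepsilon^{1/p}$. The approximations converge although the AOE has no solution.

### 3.3. A sufficient condition for the linear rate

Following [1,8], a nonempty set $Z\subseteq S$ is a *dominion* of player 1 if, for each $i\in Z$, some $\phi\in\overline A(i)$ satisfies $q_{ij}(\phi,b)=0$ for all $j\notin Z$ and $b\in B(i)$. Dominions of player 2 are defined symmetrically. The players have *no disjoint dominions* if every dominion of player 1 meets every dominion of player 2.

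Two disjoint dominions would be disjoint closed sets for one pair of stationary strategies. So the condition holds whenever all stationary pairs give irreducible chains. Under this condition, the restart in Theorem 3.4(iv) is not needed.

**Theorem 3.6.** *Let Assumption 2.1 hold, and suppose that the players have no disjoint dominions. Then the AOE has a solution, so $\mathcal G$ has a constant value $g^*$. Moreover, there are $\varepsilon_1,C>0$ with the following property. If $\mathcal G_n$ is $\varepsilon$-accurate and $\varepsilon\le\varepsilon_1$, then its AOE has a solution, and its value $g_n$ and its induced pairs satisfy*
$$|g_n-g^*|\le C\varepsilon,\qquad\operatorname{gap}(\phi,\psi)\le C\varepsilon.$$

**Proof.** We claim that there are $\varepsilon_2\in(0,\varepsilon_0]$ and $N$ such that $\|h\|_v\le N$ whenever $(g,h)$ solves the AOE of an $\varepsilon_2$-accurate model and $\min_Dh=0$.

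If not, there are models with accuracies tending to zero, and solutions $(g_m,h_m)$ with $\min_Dh_m=0$ and $\|h_m\|_v\to\infty$. Put $s_m=\max_Dh_m$ and $K=2+4d$, and extend $h_m$ to $S$ by zero. Since $|g_m|\le2d$, Lemma 2.4(ii) gives
$$-Kv\le h_m\le s_m+Kv.$$
Thus $s_m\to\infty$, and $h_m/s_m$ is bounded in $\mathcal B_v$. Along a subsequence it converges pointwise to a function $z:S\to[0,1]$ that takes both values $0$ and $1$ on $D$. Apply (3.2) to $h_m$, divide by $s_m$, and pass to the limit. We obtain
$$\max_\phi\min_\psi Qz(i,\phi,\psi)=\min_\psi\max_\phi Qz(i,\phi,\psi)=0\quad\text{for all }i\in S.$$
If $z(i)=1$, a maximizing $\phi$ satisfies $\sum_{j\ne i}q_{ij}(\phi,b)(z(j)-1)\ge0$ for all $b$. So it permits no jump into $\{z<1\}$, and $\{z=1\}$ is a dominion of player 1. Likewise, $\{z=0\}$ is a dominion of player 2. This contradiction proves the claim.

Let $\varepsilon_1=\varepsilon_2/2$, and let $\mathcal G_n$ be $\varepsilon$-accurate with $\varepsilon\le\varepsilon_1$. For small $\alpha$, the model $\mathcal G_n^{\alpha,k}$ is $\varepsilon_2$-accurate, and its AOE has a solution by Lemma 2.5. The claim bounds the normalized solutions. Letting $\alpha\to0$ along a subsequence yields a solution for $\mathcal G_n$.

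Now take such solutions along a sequence of models whose accuracies tend to zero. By the claim and (3.2), a subsequential limit solves the AOE of $\mathcal G$. The two estimates follow from the claim and (3.4). ∎

Together with Remarks 2.2 and 3.2, this theorem recovers the convergence result of [11]. It also gives the following rate.

**Corollary 3.7.** *Suppose that Assumption 2.1(i), (2.1) and (2.2) hold, with $w\ge1$ nondecreasing and unbounded, and that the players have no disjoint dominions. Let $\mathcal G_n$ be exact finite models whose action error at each $i\le n$ is at most $C_1w^\delta(i)\,w(n+1)^{1-\delta}$, for a constant $C_1$. Then, for large $n$, the game $\mathcal G_n$ has a constant value $g_n$, and*
$$|g_n-g^*|+\operatorname{gap}(\phi_n,\psi_n)\le\frac{C}{w(n+1)^{\delta-1}}$$
*for every induced pair $(\phi_n,\psi_n)$, with $C$ independent of $n$.*

**Proof.** With $v$, $W$ and $F$ as in Remark 2.2, the model $\mathcal G_n$ is $\varepsilon_n$-accurate for some $\varepsilon_n=O(w(n+1)^{1-\delta})$. Apply Theorem 3.6. ∎

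## 4. An application to a population system

Each member of a population gives birth at rate $1$. Player 1 chooses an immigration rate $a\in[a_0,1]$, where $0\le a_0\le1$. Player 2 chooses the rate $b\in[\kappa,\kappa']$ of catastrophes that remove the whole population, where $1<\kappa\le\kappa'$. Thus
$$q_{i,i+1}(a,b)=i+a\quad(i\ge0),\qquad q_{i0}(a,b)=b\quad(i\ge1).$$
The payoff rate is $r(i,a,b)=i+f(a,b)$, with $f$ twice continuously differentiable. If $a_0=0$, player 1 can make state $0$ absorbing, so the irreducibility hypothesis of [11] fails.

The function $v(i)=c(i+1)$ satisfies $Qv\le c(1-(\kappa-1)i)$. Hence Assumption 2.1(ii) holds for large $c$. Put
$$W(i)=\prod_{j=1}^i\Big(1+\frac\kappa j\Big)\sim\frac{i^\kappa}{\Gamma(\kappa+1)}.$$
Then
$$QW(i,a,b)=\frac{i+a}{i+1}\,\kappa W(i)+b\,(1-W(i))\le\kappa,$$
so Assumption 2.1(iii) holds with $F=1$, and $\tau_n=O(n^{1-\kappa})$. Every dominion contains state $0$, so Theorem 3.6 applies.

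Redirect the jump from $n$ to $n+1$ back to $n$, and use exact data. Take uniform action grids of mesh at most $n^{(1-\kappa)/2}$ that contain the endpoints. The transition rates are affine in the actions, so Remark 3.2 bounds the action error by $O(n^{1-\kappa})$, uniformly in $i$. Therefore, for every $\kappa>1$,
$$|g_n-g^*|+\operatorname{gap}(\phi_n,\psi_n)=O(n^{1-\kappa}).$$

This order is attained. Take $a_0=1$, $\kappa'=\kappa$ and $f=0$. The AOE is solved by $g^*=1/(\kappa-1)$ and $h(i)=i/(\kappa-1)$. On $S_n$ we have
$$r+Q^nh=g^*-\frac{n+1}{\kappa-1}\,\mathbf I_{\{n\}},\qquad Q^nW=\kappa-\kappa W(n)\,\mathbf I_{\{n\}}.$$
Let $e_n=(n+1)/((\kappa-1)W(n))$. Then $(g^*-e_n,\ h-e_nW/\kappa)$ solves the AOE of $\mathcal G_n$, and so
$$g^*-g_n=e_n\sim\frac{\Gamma(\kappa+1)}{\kappa-1}\,n^{1-\kappa}.$$

This last model is irreducible, and its finite models have no action or data error. With $w(i)=(\kappa+1)(i+1)$, we have $q(i)\le w(i)$ and $Qw^\delta(i)/w^\delta(i)\to\delta-\kappa$. So (2.1) holds, and (2.2) holds for every $\delta\in(1,\kappa)$. Given $\delta>1$, we may take $\kappa>\delta$ arbitrarily close to $\delta$. Hence the exponent $\delta-1$ in Corollary 3.7 cannot be increased, even for irreducible models with $q\le w$.
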